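\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\thide}{\theta_{\mathrm{hide}}}
\newcommand{\tleak}{\theta_{\mathrm{leak}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

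\title{Robust Forecast Aggregation is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust aggregator combines forecasts so as to minimize its worst-case regret over a family of information structures. \citet{GHHKSY} computed near-optimal aggregators for two conditionally independent agents and proposed extending the algorithmic approach to general information structures. We show that no general algorithm exists, at any running time. Our aggregator knows the distribution of each agent's forecast. It also knows a network recording which independent sources of evidence, and which summaries of them, each agent reads. For one fixed network with eight agents and two summaries, it is undecidable whether the optimal regret is nearly $0$ or at least $3/16$, and no algorithm finds an aggregator within $1/150$ of optimal. With $n$ agents the undecidable gap grows to $1/4-O(1/n)$, while a constant forecast guarantees $1/4$. The proof shows that the accuracies of classical Bayesian forecasters encode quantum correlations, and then applies $\mathrm{MIP}^*=\mathrm{RE}$. Two summaries are necessary: we give an approximation scheme for every network whose summaries draw on nested sets of sources.
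\end{abstract}

\section{Introduction}

A decision-maker who receives several forecasts of one event must turn them into a single forecast. The right way to do so depends on how the forecasters' information is related. For example, suppose that each of three Bayesian weather forecasters announces a $25\%$ chance of rain on half of the days and a $75\%$ chance on the other half. If they all read the same instrument, then three announcements of $75\%$ mean $75\%$, and the best expected square loss is $3/16$. If they read independent instruments, then their majority vote is \emph{never} wrong.\footnote{Code rain by $w=\pm1$ and the announcements by uniform signs with sum $\Sigma$. Calibration gives $\E[w\Sigma]=3/2$, and independence gives $\E|\Sigma|=3/2$. Hence $w=\sign\Sigma$.}

The decision-maker seldom knows the information structure exactly. In the robust paradigm of \citet{ABS}, she knows a family $\Theta$ that contains it. She looks for the aggregator with the least worst-case regret against an omniscient benchmark. The first such aggregators were found by hand. \citet{GHHKSY} found them by algorithm: they reduce $\Theta$ to structures with few signals, cover these by a finite set, and solve the resulting zero-sum game. They carried this out for two conditionally independent agents and named more general information structures as a direction for future work.

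This paper asks whether the design of robust aggregators can be automated in general. We combine two standard kinds of partial knowledge. The aggregator knows the marginal distribution of each agent's forecast, and it knows who reads which evidence. With discrete reports, the input is a short description of who reads what together with a list of rational numbers, and an aggregator is a finite table. Nevertheless, no algorithm can find a near-optimal table. No algorithm can even tell whether aggregation is almost perfect or almost useless.

\subsection{Problem, Settings, and Results}

An \emph{evidence network} consists of independent \emph{sources}, on which a binary state depends, and \emph{summaries}. Each summary is prepared from a specified set of sources, called its parents. Each agent reads specified sources and summaries and reports her posterior. Nature chooses any information structure that is consistent with the network and with the known marginals of the reports.

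\paragraph{Settings} We distinguish two kinds of networks.
\begin{itemize}
\item \textbf{Nested Summaries} The parent sets form a chain under inclusion. This covers arbitrarily correlated signals, independent signals, overlapping collections of independent evidence, and all networks with at most one summary.
\item \textbf{Two Independent Summaries} Two summaries have disjoint parent sets.
\end{itemize}

\paragraph{Results} For each odd $m\ge3$ we construct a network with two independent summaries and $m+5$ agents. Given the marginals, it is undecidable whether the optimal regret is nearly $0$ or at least $\frac14-\frac1{4m}$ (Theorem~\ref{thm:value}). For eight agents the gap is $0$ versus $3/16$, exactly the two cases of the weather example. For that network, no algorithm outputs an aggregator within $1/150$ of optimal (Theorem~\ref{thm:search}).

Both statements hold even if the algorithm is only compared with the optimum over a larger family, in which reports may deviate from the posteriors by a given $\delta>0$. For nested summaries the same relaxed problem can be solved to any accuracy (Theorem~\ref{thm:nested}). In particular, deleting either summary from our networks restores computability. The step of the algorithmic framework that fails is dimension reduction. With two summaries, no computable number of signal values suffices for nature, even approximately (Corollary~\ref{cor:dim}).

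\subsection{Framework Overview}

The reduction starts from the theorem of \citet{JNVWY} that the entangled value of a nonlocal game cannot be approximated. All of our information structures are classical.

\begin{description}
\item[Entanglement] A forecast based on independent sources $U,V$ is a vector $\psi\in L^2(U)\otimes L^2(V)$. An agent who reads one summary of each source retains variance $\langle\psi,(A\otimes B)\psi\rangle$, where $A$ and $B$ are positive contractions. This is the formula for a quantum correlation. Gaussian sources realize the correlations that we need.
\item[Addressing] A game has many questions, but we have few agents. We let the two summaries depend on random labels and encode the labels in the digits of the reports. Variance identities force nature to use the labels correctly. The marginal of a single agent then performs every test of the game.
\item[Amplification] The tests affect only low-order digits, so we tie them to a single bit that matters a great deal. This bit selects which kind of test is run. Nature can always pass the tests by leaking the bit to a summary. If she does, a group of agents is forced to be nearly independent, and their majority reveals the state. She can make them redundant only by hiding the bit, which requires a near-perfect entangled strategy.
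\end{description}

\section{Related Work}

\paragraph{Robust Information Aggregation} \citet{ABS} introduced the regret criterion that we use. The closest work is that of \citet{GHHKSY}, who give approximation schemes for finite families and for two conditionally independent agents. Our problem is an instance of their general min-max problem with discrete reports. Our sources are independent unconditionally, so their conditionally independent family is a different instance. \citet{LR} and \citet{DIL} study known marginals with unknown correlation. Overlapping independent evidence is the basis of the Gaussian partial information framework of \citet{SPU}. Recent work treats an unknown state space \citep{CPT} and calibrated forecasts \citep{GLM}. In a different model, \citet{TZ} prove that aggregating experts into a deterministic calibrated expert is NP-hard. We know of no earlier uncomputability result for robust aggregation.

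\paragraph{Feasible Beliefs and Independence} \citet{ABST} characterize the feasible joint distributions of posteriors when signals are unrestricted, and \citet{HST} study independent signals. If only the joint law of finitely valued outputs is prescribed, the independent sources of a network can be taken finite with explicit bounds \citep{RGW}. Corollary~\ref{cor:dim} shows that this fails when the outputs must be posteriors. Conditional independence implication is undecidable \citep{Li,KY}. That problem allows arbitrary lists of exact independence constraints. Here the network is fixed, the numerical constraints have a tolerance, and the gap is a constant.

\paragraph{Nonlocal Games} Our only deep external tool is $\mathrm{MIP}^*=\mathrm{RE}$ \citep{JNVWY}. The passage from games to projections indexed by a graph is due to \citet{MRV}, and \citet{MSS} give a gap-preserving version. Proposition~\ref{prop:game} is a simple variant of these reductions, which we prove in the form that we need.

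\section{Problem Statement}

\paragraph{Network $G$, Information Structure $\theta$} A network $G$ has finitely many \emph{nodes}, each a source or a summary. Each summary has a nonempty set of sources as its parents. Each agent $i\in[n]$ observes a nonempty set of nodes. An information structure $\theta$ on $G$ assigns to each node a random variable in a standard Borel space, and also specifies a state $\omega\in\{0,1\}$, such that:
\begin{itemize}
\item the sources are independent;
\item each summary is a function of its parents and its own independent noise;
\item $\omega$ is a function of all the sources and its own independent noise.
\end{itemize}
The signal $S_i$ of agent $i$ lists the nodes that she observes. The structure also specifies her report $x_i$, a function of $S_i$ with values in $[1/N]=\{0,\frac1N,\dots,1\}$. Her \emph{error} is
\[
\err_i=\E\bigl|x_i-\Pr[\omega=1\mid S_i]\bigr|.
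\]

\paragraph{Min-max Problem} Let $\nu=(\nu_1,\dots,\nu_n)$ be rational distributions on $[1/N]$. The family $\Theta_\delta$ consists of all structures on $G$ with $x_i\sim\nu_i$ and $\err_i\le\delta$ for every $i$. Thus $\Theta_0$ is the usual model of truthful Bayesian agents. We consider only inputs with $\Theta_0\neq\emptyset$. An aggregator is a table $f:[1/N]^n\to[0,1]$, and its regret is
\[
R(f,\theta)=\E\bigl[(f(x_1,\dots,x_n)-\omega)^2\bigr]-\E\bigl[(\Pr[\omega=1\mid S_1,\dots,S_n]-\omega)^2\bigr].
\]
The second term is the loss of the omniscient aggregator. Put $R(f,\Theta)=\sup_{\theta\in\Theta}R(f,\theta)$ and $\OPT_\delta=\inf_fR(f,\Theta_\delta)$. Then $0\le\OPT_0\le\OPT_\delta\le1/4$.

\begin{definition}[Near-Optimal Aggregator]
An aggregator $f$ is \emph{$(\epsilon,\delta)$-optimal} if $R(f,\Theta_0)\le\OPT_\delta+\epsilon$.
\end{definition}

An $\epsilon$-optimal aggregator for $\Theta_{\delta'}$, for any $0\le\delta'\le\delta$, is $(\epsilon,\delta)$-optimal. Our lower bounds therefore apply to each of these families, including $\Theta_0$. Algorithms take rational inputs and output rational tables.

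\section{Warm-up: Forecast Accuracy and Nonlocal Games}\label{sec:warm}

Throughout, $\|\cdot\|$ is the $L^2$ or Hilbert space norm, and projections are orthogonal. A \emph{positive contraction} is a self-adjoint operator $A$ with $0\preceq A\preceq I$.

\subsection{Accuracies are Quantum Correlations}

Let $(U,S)$ and $(V,S')$ be independent pairs of random variables. A \emph{left weight} is a bounded nonnegative function of $S$ that has mean one and is independent of $U$. A \emph{right weight} is defined in the same way from $S'$ and $V$.

\begin{lemma}[Tensor Form]\label{lem:tensor}
For all left weights $a$ and right weights $a'$ there are positive contractions $A[a]$ on $L^2(U)$ and $B[a']$ on $L^2(V)$, depending affinely on the weights, such that for all $\psi\in L^2(U)\otimes L^2(V)$,
\[
\E\bigl[a\,a'\,\E[\psi\mid S,S']^2\bigr]=\langle\psi,(A[a]\otimes B[a'])\psi\rangle .
\]
\end{lemma}

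\begin{proof}
For $g\in L^2(U)$ write $\hat g=\E[g\mid S]$, and define $A[a]$ by $\langle g_1,A[a]g_2\rangle=\E[a\hat g_1\hat g_2]$. By Jensen's inequality, $0\le\E[a\hat g^2]\le\E[ag^2]=\|g\|^2$, so $A[a]$ is a positive contraction. Define $B[a']$ symmetrically. For a finite sum $\psi=\sum_jg_j\otimes g_j'$, independence gives $\E[\psi\mid S,S']=\sum_j\hat g_j\hat g_j'$. Expanding the square proves the identity for such $\psi$, and continuity extends it to all $\psi$.
\end{proof}

In the other direction, any real projections can be realized by summaries. Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

\begin{lemma}[Gaussian Sources]\label{lem:gauss}
Let $U,V$ be independent standard Gaussian vectors in $\R^d$, let $Z=\langle U,V\rangle/\sqrt d$, and let $P,P'$ be projections. Then $\E[Z\mid PU,P'V]=\langle U,PP'V\rangle/\sqrt d$. Suppose that $PP'$ is a projection of rank $sd$. If $s=0$, this variable is zero. For fixed $s>0$ it is atomless, and its law tends to $\mathcal N(0,s)$ in $\mathcal W_2$ as $d\to\infty$.
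\end{lemma}

\begin{proof}
The formula follows from $\E[U\mid PU]=PU$ and independence. By rotation invariance the variable is distributed as $d^{-1/2}\sum_{j\le sd}U_jV_j$. This sum has variance $s$, and the central limit theorem applies.
\end{proof}

\subsection{Packing Projections is Undecidable}

A nonlocal game has a finite question set $\mathcal Q$, an answer set $[k]$, a distribution on question pairs, and an acceptance rule. In an entangled strategy, the answers $(j,j')$ to $(q,q')$ have probability $\langle\psi,(E^q_j\otimes F^{q'}_{j'})\psi\rangle$. Here $\psi$ is a unit vector, and each of the families $(E^q_j)_j$ and $(F^{q'}_{j'})_{j'}$ consists of positive operators summing to $I$. The \emph{entangled value} is the supremum of the acceptance probability. It is the same for finite-dimensional and for separable Hilbert spaces \citep[Section 1.2]{JNVWY}.

\begin{theorem}[\citealp{JNVWY}, Sections 1.2 and 12]\label{thm:mip}
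From a Turing machine one can compute a nonlocal game with the following properties. If the machine does not halt, the entangled value is at most $1/2$. If it halts, there is a finite-dimensional strategy that is accepted with probability one, consists of projections, and satisfies $(E^q_j\otimes I)\psi=(I\otimes F^q_j)\psi$ for all $q,j$.
\end{theorem}

Fix such a game and let $\cV=\mathcal Q\times[k]$. An ordered pair $((q,j),(q',j'))$ is a \emph{conflict} if $q=q'$ and $j\ne j'$, or if $(q,q')$ is asked with positive probability and $(j,j')$ is then rejected. Let $\cE$ be the set of conflicts, and put $\eta=(200k^4)^{-2}$.

A \emph{profile} is a vector $t\in[0,1]^{\cV}$ whose entries are multiples of $\eta/(2k)$ and which satisfies $\sum_jt_{(q,j)}\ge1-\eta/2$ for all $q$. There are finitely many profiles. A profile is \emph{realizable} if there are projections $P_u$ on some $\R^d$ with $\tr P_u=t_ud$ for all $u\in\cV$ and $P_uP_v=0$ for all $(u,v)\in\cE$. Direct sums then make $d$ as large as we wish.

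When a unit vector $\psi$ is understood, we write $\langle C\rangle=\langle\psi,C\psi\rangle$ and
\[
\Dis(A,B)=\langle A\otimes(I-B)+(I-A)\otimes B\rangle .
\]

\begin{proposition}\label{prop:game}
If the machine halts, some profile is realizable. If it does not halt, there are no unit vector $\psi$ and positive contractions $(A_u),(B_u)$ on separable spaces such that
\begin{equation}\label{eq:approx}
\Dis(A_u,B_u)\le\eta\ \ (u\in\cV),\qquad
\langle A_u\otimes B_v\rangle\le\eta\ \ ((u,v)\in\cE),\qquad
\sum_j\langle I\otimes B_{(q,j)}\rangle\ge1-\eta\ \ (q\in\mathcal Q).
\end{equation}
\end{proposition}

\begin{proof}
Suppose that the machine halts, and write $E_u,F_u$ for the projections of Theorem~\ref{thm:mip}. Since $(E_u\otimes I)\psi=(I\otimes F_u)\psi$, the span of the left Schmidt vectors of $\psi$ is invariant under every $E_u$. For a conflict, $(E_uE_v\otimes I)\psi=(E_u\otimes F_v)\psi=0$, so $E_uE_v$ vanishes on this span. Restrict to the span and regard it as a real space. For each $q$, the normalized traces of the $E_{(q,j)}$ sum to one. Take the direct sum of $2k/\eta$ copies, and pass to subprojections that round each normalized trace down to a multiple of $\eta/(2k)$. This realizes a profile.

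Now suppose that \eqref{eq:approx} holds. Double each Hilbert space, and replace each contraction $A$ by the projection
\[
\begin{pmatrix}A&\sqrt{A-A^2}\\ \sqrt{A-A^2}&I-A\end{pmatrix},
\]
keeping $\psi$ in the first summands. This preserves \eqref{eq:approx}. Let $P_u,Q_u$ be the resulting left and right projections, viewed on the tensor product. Then $\|(P_u-Q_u)\psi\|\le\sqrt\eta$ and $|\langle P_u\rangle-\langle Q_u\rangle|\le\eta$. For a conflict we have $\|P_uQ_v\psi\|\le\sqrt\eta$, and hence $\|P_uP_v\psi\|\le2\sqrt\eta$. With $T_q=\sum_jP_{(q,j)}$ and $e=1/(10k)$,
\[
\|(T_q-I)\psi\|^2=1-\langle T_q\rangle+\sum_{j\ne j'}\langle P_{(q,j)}P_{(q,j')}\rangle\le(k+1)\eta+2k(k-1)\sqrt\eta\le2k^2\sqrt\eta=e^2 .
\]
Let $C_q=\max(T_q,I)^{-1/2}$, defined by functional calculus. It is a contraction, and $\|(C_q-I)\psi\|\le e$ because $|\max(s,1)^{-1/2}-1|\le|s-1|$. The operators $C_qP_{(q,j)}C_q$ sum to $\min(T_q,I)$. They form a measurement once we add a leftover outcome, which has probability at most $e$ and on which the player answers arbitrarily. The same construction applies on the right.

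Each rejected pair of regular outcomes has probability at most $(\sqrt\eta+2e)^2\le9e^2$. The strategy therefore loses with probability at most $2e+9k^2e^2<1/2$, and so the machine halts.
\end{proof}

\section{Two Independent Summaries: Uncomputability}\label{sec:hard}

For odd $m\ge3$, the network $G_m$ has sources $U,V,X,Y,H,L,W_1,\dots,W_{m-1}$. The summary $M$ has parents $U,X,L$, and the summary $M'$ has parents $V,Y$. There are $m+5$ agents.
\begin{center}
\begin{tabular}{lll}
\toprule
Agent & Observes & Role\\
\midrule
$1$ & $X$ & left label\\
$2$ & $Y$ & right label\\
$3$ & $H,L$ & the bit that selects the test\\
$4$ & $U,V$ & the entangled vector\\
$5$ & $U,V,X,Y,H,L$ & certifies that all tests use this vector\\
$6$ & $M,M',X,Y,H,L$ & performs the tests\\
$6+j$, for $1\le j<m$ & $H,W_j$ & votes together with agent $3$\\
\bottomrule
\end{tabular}
\end{center}
Let $\kappa_m$ be the expected absolute value of the average of $m$ independent uniform signs. Then $1/m\le\kappa_m\le1/\sqrt m$ and $\kappa_3=1/2$.

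\begin{theorem}[Optimal Regret]\label{thm:value}
Fix an odd $m\ge3$ and $0<\epsilon_0<3/16$. No algorithm, given marginals $\nu$ on $G_m$ with $\Theta_0\ne\emptyset$ and given $\delta>0$, distinguishes
\[
\OPT_\delta\le\epsilon_0\qquad\text{from}\qquad\OPT_0\ge\frac{1-\kappa_m^2}{4}.
\]
\end{theorem}

\begin{theorem}[Optimal Aggregator]\label{thm:search}
No algorithm, given marginals $\nu$ on the eight-agent network $G_3$ with $\Theta_0\ne\emptyset$ and given $\delta>0$, always outputs a $(1/150,\delta)$-optimal aggregator.
\end{theorem}

\paragraph{Proof Sketch} From a machine and a profile $t$ we compute an instance $(\nu,\delta)$ (Section~\ref{ss:instance}). The family $\Theta_0$ always contains a structure $\tleak$. If $t$ is realizable, it also contains a structure $\thide$ on which every aggregator has large regret (Section~\ref{ss:witness}). If the machine does not halt, then in every structure of $\Theta_\delta$ the source $L$ nearly determines the report of agent $3$ (Section~\ref{ss:leak}). In that case majority vote has small regret (Section~\ref{ss:majority}).

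\subsection{Encoding a Game in the Marginals}\label{ss:instance}

We use the centered variables
\[
w=2\omega-1,\qquad r_i=2x_i-1,\qquad y_i=\E[w\mid S_i].
\]
In $\Theta_\delta$ we have $\E|r_i-y_i|\le2\delta$. Fix a machine, its game, a profile $t$, and a rational $0<\epsilon\le1/m^2$.

\paragraph{Blocks} The label set $\Lambda$ consists of $\cV$, a label $*$, and at least one \emph{blank} label. Let $\ell=|\Lambda|$. A \emph{block} is a triple $b=(\tau,u,v)\in\{\pm1\}\times\Lambda^2$. The following blocks are \emph{tested}, and each has a target $s_b$:
\[
\begin{array}{lll}
(+,u,u),\ (+,u,*),\ (+,*,u)&\text{for }u\in\cV:&s_b=t_u,\\
(+,*,*):&&s_b=1,\\
(-,u,v)&\text{for }(u,v)\in\cE:&s_b=0.
\end{array}
\]
Let $\cT$ be the set of tested blocks, $J=|\cT|$, and $\rho=J/(2\ell^2)$. Fix one \emph{spare} block $b_0$ whose two labels are blank. We use enough blank labels that $(J+1)/(2\ell^2)\le\epsilon$.

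\paragraph{Codes} Identify $\Lambda$ with $\{0,\dots,\ell-1\}$, and put
\[
\kappa=(1-\epsilon)\kappa_m,\qquad\Delta=\epsilon/\ell^2,\qquad\alpha(u)=\Delta\bigl(u-\tfrac{\ell-1}2\bigr),\qquad\beta(v)=\ell\,\alpha(v).
\]
The \emph{code} of a block is $c(b)=\kappa\tau+\alpha(u)+\beta(v)$. Since $|\alpha(u)+\beta(v)|\le\epsilon/2$ and $\kappa\ge\epsilon$, distinct blocks have codes at distance at least $\Delta$.

\paragraph{Scales} Define, in this order,
\[
\iota=\frac{\epsilon\eta}{3k},\quad
\lambda=\Bigl(\frac{\iota}{16\ell}\Bigr)^4,\quad
D=\Bigl\lceil\frac{80J^2}{\lambda}\Bigr\rceil,\quad
K=6JD,\quad
\sigma=\frac{\Delta}{4K},\quad
\delta=\frac{\lambda\Delta^2\sigma^2}{600\,\ell^2}.
\]

\paragraph{Residual Laws} For each target $s$, compute a symmetric law $\zeta_s$ on $[-D,D]$, with finitely many rational atoms and rational weights, such that $\mathcal W_2(\zeta_s,\mathcal N(0,s))<D^{-2}$. Let $\zeta_0$ be the point mass at zero. Such laws are obtained by clipping and discretizing: since $(|z|-D)_+\le4|z|^3/(27D^2)$, clipping costs at most $0.6D^{-2}$ in $L^2$.

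Let $\zeta_s^+$ be the mixture that follows $\zeta_s$ with probability $1-D^{-3}$ and is otherwise uniform on $\{\pm K\}$. Put
\[
\zeta_{5,b}=\begin{cases}\zeta_1^+&b\in\cT,\\ \zeta_0^+&b=b_0,\\ \zeta_0&\text{otherwise,}\end{cases}
\qquad\qquad
\zeta_{6,b}=\begin{cases}\zeta_{s_b}&b\in\cT,\\ \zeta_0&\text{otherwise.}\end{cases}
\]
The second moments of $\zeta_s$ and $\zeta_s^+$ differ from $s$ by at most
\begin{equation}\label{eq:mom}
3D^{-2}+D^{-3}+K^2D^{-3}\le40J^2/D\le\lambda/2 .
\end{equation}

\paragraph{Marginals} With $b=(\tau,u,v)$ uniform, $\nu$ prescribes the following laws for the centered reports:
\[
\begin{gathered}
r_1\sim\alpha(u),\qquad r_2\sim\beta(v),\qquad r_3\sim\kappa\tau,\qquad r_{6+j}\sim\kappa\tau,\\
r_4\sim\sigma\rho\,\xi\ \text{ with }\xi\sim\zeta_1,\qquad
r_i\sim c(b)+\sigma\xi\ \text{ with }\xi\sim\zeta_{i,b}\text{ given }b\quad(i=5,6).
\end{gathered}
\]
These laws are rational and finitely supported in $[-1,1]$. Take $N$ to be a common denominator of the possible reports.

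\subsection{The Marginals are Feasible}\label{ss:witness}

We construct $\tleak$ for every profile and $\thide$ for every realizable profile. The two constructions differ only where stated.

\paragraph{Sources and Summaries} Let $d$ be large. For $\thide$, let $(P_u)_{u\in\cV}$ realize $t$ on $\R^d$. For $\tleak$, let them be any projections with $\tr P_u=t_ud$. Put $P_*=I$, and put $P_u=0$ for blank $u$. Let $U,V$ be standard Gaussian vectors, and let $\bb=(\bt,\bu,\bv)$ be a uniform block, all independent. Set $X=\bu$, $Y=\bv$, and $M'=P_{\bv}V$.
\begin{itemize}
\item In $\thide$: $H=\bt$, the sources $L$ and $W_j$ are constant, and $M=P_{\bu}U$.
\item In $\tleak$: $L=\bt$, the source $H$ is constant, and the $W_j$ are uniform signs. Here $M=P_{\bu}U$ if $\bt=+1$, and $M=0$ otherwise.
\end{itemize}
For $b\in\cT$, let $\mathcal S_b$ be generated by the two linear images of $U$ and $V$ that the summaries reveal on block $b$. Put $Z=\langle U,V\rangle/\sqrt d$ and $Z_b=\E[Z\mid\mathcal S_b]$. In both structures, Lemma~\ref{lem:gauss} applies to $Z_b$ with $s=s_b$.

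\paragraph{Exact Residuals} For large $d$, monotone coupling gives a function $\xi\sim\zeta_1$ of $Z$ and functions $\xi_b\sim\zeta_{s_b}$ of $Z_b$ such that $\|\xi-Z\|\le D^{-2}$ and $\|\xi_b-Z_b\|\le D^{-2}$. The correction $e_b=\xi_b-\E[\xi\mid\mathcal S_b]$ is $\mathcal S_b$-measurable. It has mean zero and satisfies $|e_b|\le2D$ and $\|e_b\|\le2D^{-2}$. Define
\[
\phi_0=\begin{cases}\xi+e_b&\bb=b\in\cT,\\ -\sum_{b\in\cT}e_b&\bb=b_0,\\ 0&\text{otherwise.}\end{cases}
\]

We claim that on each block $b$, the law $\zeta_{5,b}$ is a mean-preserving spread of the law of $\phi_0$. Only $b\in\cT\cup\{b_0\}$ needs an argument, and we condition on such a block. Let $\xi'\sim\zeta_{5,b}$. Both means are zero, so it suffices to show that $\E|\phi_0-z|\le\E|\xi'-z|$ for all real $z$. Since $|\phi_0|\le3JD$, Jensen's inequality gives this for $|z|\ge3JD$. For smaller $|z|$, let $\xi''=\xi$ if $b\in\cT$ and $\xi''=0$ if $b=b_0$. Then $\E|\xi''-z|\le4JD$ and $\E|\phi_0-\xi''|\le2JD^{-2}$, so
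\[
\E|\xi'-z|=(1-D^{-3})\E|\xi''-z|+D^{-3}K\ge\E|\xi''-z|+2JD^{-2}\ge\E|\phi_0-z| .
\]
A mean-preserving spread admits a martingale coupling \citep{Strassen}. Using a fresh uniform coin, we therefore obtain $\phi$ with law $\zeta_{5,b}$ on each block $b$ and with $\E[\phi\mid U,V,\bb]=\phi_0$.

\paragraph{The State} Put $h=\alpha(\bu)+\beta(\bv)+\sigma\phi$, so that $|h|\le\epsilon$ and $\E[h\mid\bt]=0$. Using a second uniform coin, draw $w$ with conditional mean
\begin{equation}\label{eq:state}
g=\kappa\bt+h\quad\text{in }\thide,\qquad\qquad
g=(1-\epsilon)\sign\Bigl(\bt+\sum_jW_j\Bigr)+h\quad\text{in }\tleak .
\end{equation}
Write each coin as the sum modulo one of two independent uniform variables. Append the summands of the first coin to the sources $U$ and $X$, and those of the second coin to $U$ and $W_1$. The summaries ignore these coordinates. Every agent reports her posterior.

\begin{lemma}\label{lem:witness}
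Both structures belong to $\Theta_0$, and the omniscient aggregator has zero loss on them. Moreover, for every $f$, with $\tilde f=2f(x_1,\dots,x_n)-1$,
\begin{equation}\label{eq:hide}
4R(f,\thide)\ge1-\kappa_m^2+\E[(\tilde f-g)^2].
\end{equation}
\end{lemma}

\begin{proof}
Together the agents observe all the sources, and these determine $w$. So the omniscient loss is zero. No agent sees both summands of the second coin, and only agent $5$ sees both summands of the first. A lone summand is independent of the coin and of the other variables, so it can be ignored.

Averaging $g$ over the $W_j$ gives $\kappa\bt+h$ in both structures. Hence $y_5=c(\bb)+\sigma\phi$. Since $\E[\phi\mid\bb]=0$, we get $y_1=\alpha(\bu)$, $y_2=\beta(\bv)$, and $y_3=\kappa\bt$. Likewise, $y_{6+j}$ equals $\kappa\bt$ in $\thide$ and $\kappa W_j$ in $\tleak$. When we average over blocks the corrections $e_b$ cancel, so $y_4=\sigma\rho\xi$.

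On a tested block $b$, we have $y_6=c(b)+\sigma\E[\xi+e_b\mid\mathcal S_b]=c(b)+\sigma\xi_b$. On every other block $y_6=c(b)$; on $b_0$ this holds because both summaries are zero. Thus all the marginals are as prescribed.

In $\thide$ the reports do not depend on the second coin, so
\[
4R(f,\thide)=\E[(\tilde f-w)^2]=1-\E[g^2]+\E[(\tilde f-g)^2].
\]
Finally, $\E[g^2]\le(1-\epsilon)^2\kappa_m^2+\epsilon^2\le\kappa_m^2$, because $\epsilon\le\kappa_m^2$.
\end{proof}

\subsection{If the Machine Does Not Halt, the Bit Leaks}\label{ss:leak}

Now let $\theta\in\Theta_\delta$ be arbitrary. Define $\bb=(\bt,\bu,\bv)$ by $r_1=\alpha(\bu)$, $r_2=\beta(\bv)$, and $r_3=\kappa\bt$. Agents $1,2,3$ read disjoint sets of sources, so $\bb$ is uniform and independent of $(U,V)$. Agents $5$ and $6$ both know $\bb$. Put
\[
c=c(\bb)=r_1+r_2+r_3,\qquad\psi_0=\frac{y_4}{\sigma\rho},\qquad\phi_i=\frac{y_i-c}{\sigma}\quad(i=5,6).
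\]
We first show that the leading digits of $r_5$ and $r_6$ almost always encode the true block. The marginals then control each block separately.

\begin{lemma}[Addressing]\label{lem:address}
We have $|\|\psi_0\|^2-1|\le\lambda$, and
\[
\bigl|\E[\phi_5^2\mid\bb=b]-\one\{b\in\cT\}\bigr|\le\lambda\ \text{ for all }b,\qquad
\bigl|\E[\phi_6^2\mid\bb=b]-s_b\bigr|\le\lambda\ \text{ for }b\in\cT .
\]
\end{lemma}

\begin{proof}
We have $|\E[y_4^2]-\E[r_4^2]|\le4\delta\le(\sigma\rho)^2\lambda/2$, since $\rho\ge\Delta$. Together with \eqref{eq:mom}, this gives the first claim.

Let $i\in\{5,6\}$. Then $\E[y_ic]=\E[wc]=\sum_{j\le3}\E[y_jr_j]$, while $\E[c^2]=\sum_{j\le3}\E[r_j^2]$. Hence $|\E[r_ic]-\E[c^2]|\le8\delta$. Let $\hat c$ be the code nearest to $r_i$. The prescribed law of $r_i$ gives $|r_i-\hat c|\le\Delta/4$ and $\E[r_i^2]=\E[c^2]+\E[(r_i-\hat c)^2]$. Therefore
\[
\E\bigl[(r_i-c)^2-(r_i-\hat c)^2\bigr]=2\E[c^2]-2\E[r_ic]\le16\delta .
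\]
The integrand is zero if $\hat c=c$ and at least $\Delta^2/2$ otherwise. So $\Pr[\hat c\ne c]\le32\delta/\Delta^2$. It follows that for each $b$,
\[
\Bigl|\E\bigl[(y_i-c)^2\one\{\bb=b\}\bigr]-\E\bigl[(r_i-\hat c)^2\one\{\hat c=c(b)\}\bigr]\Bigr|\le8\delta+4\Pr[\hat c\ne c]\le136\,\delta/\Delta^2 .
\]
Multiplying by $2\ell^2/\sigma^2$ shows that $\E[\phi_i^2\mid\bb=b]$ is within $\lambda/2$ of the second moment of $\zeta_{i,b}$. Now apply \eqref{eq:mom}.
\end{proof}

Let $\psi=\psi_0/\|\psi_0\|$, a unit vector in $L^2(U)\otimes L^2(V)$. The next lemma says that every test concerns this one vector.

\begin{lemma}[Common Vector]\label{lem:common}
For every $b\in\cT$, we have $\bigl|\E\bigl[\E[\psi\mid S_6]^2\mid\bb=b\bigr]-s_b\bigr|\le\iota$.
\end{lemma}

\begin{proof}
Let $\chi=\one\{\bb\in\cT\}$. Since $\E[y_5\mid U,V]=y_4$ and $\E[c\mid U,V]=0$, we have $\E[\phi_5\psi_0]=\rho\|\psi_0\|^2$. Also $\|\chi\psi_0\|^2=\rho\|\psi_0\|^2$. By Lemma~\ref{lem:address} and the Cauchy--Schwarz inequality,
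\[
\|\phi_5-\chi\psi_0\|^2=\|\phi_5\|^2-\rho\|\psi_0\|^2+2\E[(1-\chi)\phi_5\psi_0]\le2\lambda+2\sqrt{2\lambda}\le5\sqrt\lambda .
\]
As $\|\psi-\psi_0\|\le\lambda$, this gives $\|\phi_5-\chi\psi\|\le4\lambda^{1/4}$.

Given $S_5$, the summaries are independent of $w$. So $\phi_6=\E[\phi_5\mid S_6]$, and
\[
\bigl\|\phi_6-\chi\,\E[\psi\mid S_6]\bigr\|\le4\lambda^{1/4}.
\]
Condition on $\bb=b\in\cT$, an event of probability $1/(2\ell^2)$. The conditional $L^2$ distance between $\phi_6$ and $\E[\psi\mid S_6]$ is at most $6\ell\lambda^{1/4}$. Their conditional norms are at most $\sqrt2$ and $1$. By Lemma~\ref{lem:address}, the quantity to be bounded is at most $(1+\sqrt2)\,6\ell\lambda^{1/4}+\lambda\le16\ell\lambda^{1/4}=\iota$.
\end{proof}

Let $\pi_\tau(L)=\Pr[\bt=\tau\mid L]$ and $\gamma=\E[\min(\pi_+(L),\pi_-(L))]$. Thus $\gamma$ is the error probability of the best guess of $\bt$ from $L$.

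\begin{lemma}[Leakage]\label{lem:leak}
If the machine does not halt, then $\gamma\le\epsilon$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tensor} with $S=(M,X,L)$ and $S'=(M',Y)$. Every bounded nonnegative function of $(X,L)$ with mean one is a left weight. Put
\[
A_u^\tau=A\bigl[2\pi_\tau(L)\,\ell\,\one\{\bu=u\}\bigr],\qquad B_v=B\bigl[\ell\,\one\{\bv=v\}\bigr].
\]
The source $H$ is independent of $(U,V,S,S')$, so $\E[\psi\mid S_6]=\E[\psi\mid S,S']$. Averaging over $H$ in Lemma~\ref{lem:common} gives
\begin{equation}\label{eq:tests}
\bigl|\langle A_u^\tau\otimes B_v\rangle-s_b\bigr|\le\iota\qquad\text{for all }b=(\tau,u,v)\in\cT .
\end{equation}
The block $(+,*,*)$ shows that $\langle(I-A_*^+)\otimes I\rangle\le\iota$ and $\langle I\otimes(I-B_*)\rangle\le\iota$. For $u\in\cV$, the blocks $(+,u,*)$ and $(+,*,u)$ then give
\[
\langle A_u^+\otimes I\rangle\le t_u+2\iota,\qquad t_u-\iota\le\langle I\otimes B_u\rangle\le t_u+2\iota .
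\]
With the block $(+,u,u)$ we obtain $\Dis(A_u^+,B_u)\le6\iota$.

Suppose that $\gamma>\epsilon$. We extract the part that $A_u^+$ and $A_u^-$ have in common:
\[
A_u=A\bigl[\gamma^{-1}\min(\pi_+(L),\pi_-(L))\,\ell\,\one\{\bu=u\}\bigr].
\]
For each $\tau$, splitting the weight gives $A_u^\tau=2\gamma A_u+(1-2\gamma)A'$ for some positive contraction $A'$. Both $\Dis(A,B_u)$ and $\langle A\otimes B_v\rangle$ are affine in $A$ and nonnegative on positive contractions. Using $\tau=+$ for the first and $\tau=-$ for the second, we get
\[
\Dis(A_u,B_u)\le\frac{6\iota}{2\gamma}\le\eta\quad(u\in\cV),\qquad
\langle A_u\otimes B_v\rangle\le\frac{\iota}{2\gamma}\le\eta\quad((u,v)\in\cE).
\]
Moreover, $\sum_j\langle I\otimes B_{(q,j)}\rangle\ge1-\eta/2-k\iota\ge1-\eta$. So \eqref{eq:approx} holds, and the machine halts by Proposition~\ref{prop:game}.
\end{proof}

\subsection{If the Bit Leaks, Majority Vote is Accurate}\label{ss:majority}

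Define the votes $\tau_0=\bt$ and $\tau_j=r_{6+j}/\kappa\in\{\pm1\}$, and let $\Sigma=\sum_{j=0}^{m-1}\tau_j$. The aggregator $f_{\mathrm{maj}}$ outputs $1$ if $\Sigma>0$ and $0$ otherwise.

\begin{lemma}\label{lem:majority}
If $\theta\in\Theta_\delta$ has $\gamma\le\epsilon$, then $R(f_{\mathrm{maj}},\theta)\le\Pr[w\ne\sign\Sigma]\le2m^2\epsilon$.
\end{lemma}

\begin{proof}
Let $\hat\tau$ be the best guess of $\bt$ from $L$. Then $\Pr[\hat\tau\ne\bt]\le\epsilon$ and $|\E\hat\tau|\le2\epsilon$. Since $\hat\tau$ is independent of $H$, we have $\E|\E[\bt\mid H]|\le4\epsilon$. Agents $3$ and $6+j$ both see $H$, so $\E[y_{6+j}\mid H]=\E[w\mid H]=\E[y_3\mid H]$. Hence
\[
\E\bigl|\E[\tau_j\mid H]\bigr|\le4\epsilon+4\delta/\kappa\le5\epsilon\qquad(1\le j<m).
\]
Given $H$, the signs $\hat\tau,\tau_1,\dots,\tau_{m-1}$ are independent. The total variation distance from the vote vector to the uniform distribution is therefore at most $2\epsilon+\frac52(m-1)\epsilon\le3m\epsilon$. It follows that $\E|\Sigma|\le m\kappa_m+3m^2\epsilon$.

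On the other hand, each voter's error bound gives $\E[w\tau_j]\ge\kappa-2\delta\ge\kappa_m-2\epsilon$. Since $m$ is odd, $|\Sigma|\ge1$, and so
\[
2\Pr[w\ne\sign\Sigma]\le\E\bigl[|\Sigma|-w\Sigma\bigr]\le3m^2\epsilon+2m\epsilon\le4m^2\epsilon .
\]
The regret of $f_{\mathrm{maj}}$ is at most its loss, which equals $\Pr[w\ne\sign\Sigma]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

Choose a rational $\epsilon>0$ with $2m^2\epsilon\le\epsilon_0$. Given a machine, build the instance for each of the finitely many profiles. Every instance has $\tleak\in\Theta_0$.

If the machine does not halt, then Lemmas~\ref{lem:leak} and~\ref{lem:majority} give $\OPT_\delta\le\epsilon_0$ on every instance. If it halts, then some profile is realizable, and \eqref{eq:hide} gives $\OPT_0\ge(1-\kappa_m^2)/4$ on that instance. A distinguishing algorithm would thus stop with the answer ``low'' on all the instances exactly when the machine does not halt. This would make non-halting recursively enumerable, which it is not.\qed

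\subsection{Proof of Theorem~\ref{thm:search}}

A separate argument is needed, because one aggregator could conceivably be near-optimal whether or not the machine halts. Take $m=3$ and $\epsilon=10^{-5}$. Let $b=(\tau,u,v)$ be uniform, let $\xi\sim\zeta_1$ be independent of it, and consider the centered reports
\[
\bigl(\alpha(u),\ \beta(v),\ \kappa\tau,\ \sigma\rho\xi,\ c(b),\ c(b),\ \kappa\tau,\ \kappa\tau\bigr).
\]
Let $\Phi(f)$ be the expectation of $\tau(2f-1)$ on these reports. It is computable from the table of $f$.

By the proof of Lemma~\ref{lem:witness}, the reports in $\thide$ have this form unless $\bb\in\cT\cup\{b_0\}$, which has probability at most $\epsilon$. The same holds in $\tleak$ conditionally on the event $\mathcal U=\{W_1=W_2=\bt\}$. This event has probability $1/4$ and is independent of $(\bb,\xi,h)$. So both $\E_{\thide}[\bt\tilde f]$ and $\E_{\tleak}[\bt\tilde f\mid\mathcal U]$ are within $2\epsilon$ of $\Phi(f)$.

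Let $f$ be $(1/150,\delta)$-optimal. First suppose that the machine does not halt, so that $\OPT_\delta\le18\epsilon$. By \eqref{eq:state}, $\E_{\tleak}[\bt w\mid\mathcal U]=1-\epsilon$. Hence
\[
\tfrac1{150}+18\epsilon\ge R(f,\tleak)=\tfrac14\E[(w-\tilde f)^2]\ge\tfrac1{16}\bigl(1-\epsilon-\E[\bt\tilde f\mid\mathcal U]\bigr)^2 .
\]
This gives $\Phi(f)\ge1-3\epsilon-4\sqrt{1/150+18\epsilon}>0.668$.

Next suppose that the profile is realizable. Copying agent $3$ shows that $\OPT_\delta\le(1-\kappa^2+4\delta)/4\le3/16+\epsilon$. In $\thide$ we have $\E[\bt g]=\kappa$, so \eqref{eq:hide} gives
\[
\tfrac3{16}+\epsilon+\tfrac1{150}\ge R(f,\thide)\ge\tfrac3{16}+\tfrac14\bigl(\E[\bt\tilde f]-\kappa\bigr)^2 .
\]
This gives $\Phi(f)\le1/2+2\epsilon+2\sqrt{1/150+\epsilon}<0.664$.

Run the supposed algorithm on the instances for all profiles. The machine halts exactly when some output has $\Phi(f)<2/3$. This decides the halting problem, a contradiction.\qed

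\section{Nested Summaries: An Approximation Scheme}\label{sec:nested}

Call a network \emph{nested} if, of any two parent sets, one contains the other. Arbitrarily correlated signals form the nested network with one source and one summary per agent. The notation of this section is independent of Sections~\ref{sec:warm} and~\ref{sec:hard}.

\begin{theorem}[Nested Summaries]\label{thm:nested}
There is an algorithm that, given a nested network, marginals with $\Theta_0\ne\emptyset$, and $\epsilon,\delta>0$, outputs an $(\epsilon,\delta)$-optimal aggregator.
\end{theorem}

\paragraph{Proof Sketch} As in \citet{GHHKSY}, we reduce the dimension and then solve a finite game. Sampling can shrink a source once the summaries that depend on it are small. To make summaries small, we replace them by shares of the information that the agents need in order to report. Here we use the classical additive secret sharing scheme for general access structures \citep{BL}. Nesting allows us to alternate the two operations.

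\subsection{Dimension Reduction}

We add an agent $0$ who observes everything that the other agents observe. She reports $x_0$ in a given finite subset of $[0,1]$. Let $\Omega$ be the finite set of possible values of $(\omega,x_0,\dots,x_n)$.

\begin{lemma}[Dimension Reduction]\label{lem:dim}
Given a nested network, $\Omega$, and $\epsilon'>0$, one can compute an integer $C$ with the following property. Every structure can be replaced by one on the same network in which each node takes at most $C$ values, the law of $(\omega,x_0,\dots,x_n)$ changes by at most $\epsilon'$ in total variation, and each $\err_i$ with $i\ge1$ increases by at most $\epsilon'$.
\end{lemma}

\begin{proof}
Order the sources $Z_1,\dots,Z_p$ so that each parent set has the form $\{Z_1,\dots,Z_j\}$. We call $j$ the \emph{level} of such a summary, and also the level of $Z_j$.

Call a modification \emph{harmless} if it preserves the random variables $\omega,x_0,\dots,x_n$, each $x_i$ is a function of the new signal $S_i'$, and $S_i'$ is independent of $\omega$ given $S_i$. Then $\E[\omega-x_i\mid S_i']=\E[\E[\omega-x_i\mid S_i]\mid S_i']$, so $\err_i$ does not increase.

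A \emph{coin at a source} is a fresh uniform group element appended to that source. A \emph{coin at a summary} is a sum of fresh coins, one at each of its parents. If an agent misses a parent, the summands that she sees are independent of the sum.

First make each summary a deterministic function of its parents, by generating its noise from a coin in $\R/\mathbb Z$ at that summary. This is harmless. Indeed, an agent who misses a parent gains only independent noise. An agent who sees all the parents can simulate the summands from the parents, together with the summary if she observes it.

Now process $j=p,\dots,1$. At the start of stage $j$, all summaries are deterministic, and all nodes of level greater than $j$ have alphabets of computably bounded size. Call the nodes of level at most $j$ \emph{inner}.

\emph{Shrinking the summaries of level $j$.} Let $I_i$ be the set of inner nodes that agent $i$ observes. Let $\mu_i$ be the table of her report as a function of the other nodes that she observes. It is determined by the nodes in $I_i$, and it can be encoded in a cyclic group $\Gamma$ of computable size.

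For each $i$ such that $I_i$ contains a summary $v_i$ of level $j$, create a share $s_{i,v}\in\Gamma$ for each $v\in I_i$. For $v\ne v_i$ the share is a coin at $v$, and $s_{i,v_i}$ makes the shares sum to $\mu_i$. Append to each summary of level less than $j$ its shares. \emph{Replace} each summary of level $j$ by its shares, so that it takes at most $|\Gamma|^{n+1}$ values. All summaries remain functions of their parents, since every inner node is a function of $Z_1,\dots,Z_j$. Every agent can still compute her report.

This modification is harmless. Fix an agent $i'$. Let $\bar I$ consist of $I_{i'}$ and the inner summaries all of whose parents she sees. Her old signal determines the old values of the nodes in $\bar I$. Her new information can be simulated from the shares $s_{i,v}$ with $v\in\bar I$. Given all the old variables, the share vectors are independent across $i$, and each is uniform subject to its sum. If $I_i\subseteq\bar I$, she already knew that sum. Otherwise, the shares of $\mu_i$ at nodes in $\bar I$ are independent and uniform. In either case she can simulate them from her old signal.

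\emph{Shrinking $Z_j$.} The summaries with parent $Z_j$ now jointly take at most $A$ values, for a computable $A\ge1$. Draw $T$ independent samples from the law of $Z_j$, and replace this law by their empirical distribution. Keep all other laws and functions. In expectation over the samples, the law on $\Omega$ moves by at most $|\Omega|/\sqrt T$.

If agent $i$ sees $Z_j$, then $\err_i$ is the mean of a fixed $[0,1]$-valued function of $Z_j$. Its expected absolute change is at most $1/\sqrt T$. Otherwise write $S_i=(S,F)$, where $F$ lists her summaries with parent $Z_j$. Then $S$ is independent of $Z_j$, and
\[
\err_i=\sum_a\E_S\bigl|\E_{Z_j}h_a(Z_j,S)\bigr|,\qquad h_a(z,s)=\E\bigl[(\omega-x_i)\one\{F=a\}\mid Z_j=z,\,S=s\bigr].
\]
There are at most $A$ terms and $|h_a|\le1$, so the expected absolute change is at most $A/\sqrt T$. Choose $T$ with $(|\Omega|+nA)/\sqrt T\le\epsilon'/p$, and fix samples for which the sum of all these changes is at most $\epsilon'/p$.

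This completes stage $j$. Later stages append nothing to nodes of level at least $j$, so the lemma follows after $p$ stages.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nested}}

Choose $\epsilon'\le\min(\epsilon,\delta)/(2n+7)$ with $1/\epsilon'$ an integer, and let $x_0$ range over the multiples of $\epsilon'$ in $[0,1]$. Put
\[
\tilde R(f,\theta)=\E[(f(x_1,\dots,x_n)-\omega)^2]-\E[(x_0-\omega)^2].
\]
We always have $\tilde R\le R$. If $x_0$ is the rounded omniscient posterior, then $\tilde R\ge R-\epsilon'$.

Compute $C$ from Lemma~\ref{lem:dim}. A structure with alphabets of size $C$ is given by finitely many probability tables and report maps. Compute a rational grid such that rounding the tables to it moves the joint law of the nodes and $\omega$ by at most $\epsilon'$ in total variation. This rounding changes $\err_i=\sum_s|\E[(\omega-x_i)\one\{S_i=s\}]|$ by at most $2\epsilon'$.

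Let $\mathcal C$ be the finite list of all grid structures such that, for all $i\ge1$, we have $\err_i\le3\epsilon'$ and the law of $x_i$ is within $2\epsilon'$ of $\nu_i$. Equip any $\theta\in\Theta_0$ with the rounded omniscient posterior as $x_0$. Its law on $\Omega$ is then within $2\epsilon'$ of that of a member of $\mathcal C$. Therefore
\[
R(f,\Theta_0)\le\max_{\theta\in\mathcal C}\tilde R(f,\theta)+5\epsilon' .
\]
Conversely, take $\theta\in\mathcal C$. For each $i\ge1$, append independent noise to a node that agent $i$ observes. Use it to alter $x_i$ with probability at most $2\epsilon'$, so that $x_i\sim\nu_i$. No posterior changes, and the errors are at most $5\epsilon'\le\delta$. Therefore
\[
\max_{\theta\in\mathcal C}\tilde R(f,\theta)\le R(f,\Theta_\delta)+2n\epsilon' .
\]
Output the table that minimizes $\max_{\theta\in\mathcal C}\tilde R(f,\theta)$ among tables whose entries are multiples of $\epsilon'$. This restriction costs at most $2\epsilon'$. The output satisfies $R(f,\Theta_0)\le\OPT_\delta+(2n+7)\epsilon'\le\OPT_\delta+\epsilon$.\qed

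\medskip
This proof uses nesting only through Lemma~\ref{lem:dim}. Together with Theorem~\ref{thm:search}, it gives the following.

\begin{corollary}[No Computable Dimension Reduction]\label{cor:dim}
For the network $G_3$, no computable function $C(\Omega,\epsilon')$ has the property stated in Lemma~\ref{lem:dim}.
\end{corollary}

\section{Conclusion and Discussion}

Robust aggregators can be designed automatically whenever the summaries draw on nested sets of sources. With two independent summaries this can be impossible, even with a binary state, discrete reports, and eight agents. The obstruction is not specific to additive regret. Our upper bounds in Section~\ref{sec:hard} bound the loss itself, and the omniscient loss is zero in both constructed structures. Theorems~\ref{thm:value} and~\ref{thm:search} therefore hold for worst-case expected loss as well.

Several questions remain. We do not know the least number of agents for which the problem is uncomputable, or exactly which non-nested networks are hard. Our hard instances use very fine report grids and a very small tolerance. Our algorithm for nested networks is far from efficient, and it would be useful to know which of them admit a polynomial-time scheme. Finally, the reduction relies on known marginals. It is open whether an optimal aggregator can be computed when the family is specified only by a causal diagram in which the state may also influence the evidence.

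\end{document}
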